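\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}

\title[Topological changes in adversarial classification]{Adversarial Classification: Topological Changes and Singularities of the Geometric Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Garc\'ia Trillos and Murray derived a geometric evolution equation for the boundary of an optimal robust classifier as a function of the adversary's budget $\e$. They predicted that it governs the optimal classifiers except at a discrete set of budgets, where the topology may change. We prove this in the plane for positive real-analytic class densities, one of which dominates at infinity, with no restriction on the budget and no hypothesis on the minimizers. In higher dimension we prove it on the set of budgets whose minimizers are regular, which we show to be open. The planar result rests on a structure theorem: the robustly classified regions of every minimizer are bounded by finitely many smooth arcs, which meet at corners with angles bounded away from $0$ and $\pi$. We also show that the formation of singularities depends on the dimension. In the plane they do form, already for Gaussian mixtures, but only through a jump between two minimizers. In every dimension $d\geq3$ a minimizer can become singular while remaining unique.
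\end{abstract}

\maketitle

\noindent\textbf{\textit{Keywords and phrases.}} adversarial learning, geometric flow, solution path, singularities, subanalytic sets

\section{Introduction}

An adversary who may move each input by a distance $\e$ turns one classification problem into a family of problems indexed by the budget $\e$. At $\e=0$ the solution is the Bayes classifier. This paper concerns the path of solutions as $\e$ increases. How often can it jump or change topology, and what does it do in between?

Let $f_0=w_0\rho_0$ and $f_1=w_1\rho_1$ be the weighted densities of two classes in $\R^d$. Garc\'ia Trillos and Murray \cite{GM} showed that a sufficiently regular optimal decision boundary, with outer normal $\nu$ and principal curvatures $\kappa_i$, satisfies
\begin{equation}\label{eq:nec}
f_0(x+\e\nu)\prod_{i=1}^{d-1}(1+\e\kappa_i)=f_1(x-\e\nu)\prod_{i=1}^{d-1}(1-\e\kappa_i).
\end{equation}
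Their evolution equation is the derivative of \eqref{eq:nec} in $\e$. In the plane it can be written as an equation for the normal velocity $v$:
\begin{equation}\label{eq:flow}
-\e(\bar f v')'+(a_0-a_1-\e\bar f\kappa^2)\,v=-(a_0+a_1+\bar f\kappa).
\end{equation}
Here primes denote derivatives in arc length, $\bar f=f_0(x+\e\nu)+f_1(x-\e\nu)$, $a_0=(1+\e\kappa)\partial_\nu f_0(x+\e\nu)$ and $a_1=(1-\e\kappa)\partial_\nu f_1(x-\e\nu)$. At $\e=0$ this is a weighted curvature flow with drift.

It is proved in \cite{GM} that the evolution produces global minimizers for small $\e$, conditionally on its solvability when $d\geq2$. Section 7 of that paper makes two predictions for larger budgets. The equation should describe the minimizers near any budget at which the minimizer is unique, and the budgets at which topological changes destroy uniqueness are likely to form a discrete set. It also asks whether singularities can appear along the way. Our first result confirms the predictions in the plane. We state it informally here and precisely in Theorem \ref{thm:path}.

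\begin{theorem}\label{thm:informal1}
Suppose that the densities are positive and analytic, and that one dominates the other at infinity. If $d=2$, there is a discrete set of budgets in $(0,\infty)$ away from which the largest and smallest minimizers move analytically, solve \eqref{eq:flow}, and keep their topology. For all but countably many class weights, the minimizer is unique away from this set. If $d\geq3$, the same holds within the open set of budgets at which all minimizers are regular.
\end{theorem}

The statement refers to the two regions $E_0,E_1$ on which a classifier's output cannot be changed by the adversary, since these are all that the risk detects. ``Regular'' means that the gap between them is an embedded tube around a smooth hypersurface, as in the derivation of \eqref{eq:nec}. The hypotheses hold, for example, for all mixtures of isotropic Gaussians with distinct variances.

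The main difficulty is that minimizers need not be regular. A priori $E_0$ and $E_1$ are only complements of unions of balls, and they might have cusps or infinitely many components. We prove in Theorem \ref{thm:structure} that in the plane they are curvilinear polygons, with a uniformly bounded number of sides and with angles in $[c,\pi-c]$. The key estimate comes from enlarging $E_1$ at the expense of $E_0$, then doing the reverse, and adding the two optimality inequalities. The first order terms cancel, and what remains says that neither region can have thin parts. The sides of the polygons are generated by an ordinary differential equation, so the adversarial problem becomes a finite dimensional subanalytic optimization problem.

Our second result answers the question about singularities; see Theorem \ref{thm:sing}.

\begin{theorem}
Singularities can appear along the path in every dimension $d\geq2$. In the plane they appear or disappear only at a budget where a regular and a singular minimizer coexist. For every $d\geq3$ there are analytic densities for which they appear while the minimizer remains unique.
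\end{theorem}

Thus, among dimensions $d\geq2$, uniqueness suffices to preserve the regularity of the flow exactly when $d=2$.

Section \ref{sec:lit} discusses earlier work and Section \ref{sec:setup} sets up the problem. Section \ref{sec:plane} proves the planar structure theorem, and Section \ref{sec:regular} describes the minimizers near a regular one in any dimension. These two results are combined in Section \ref{sec:path}. Section \ref{sec:sing} treats the formation of singularities, and Section \ref{sec:conclusion} lists what remains open.

\section{Related literature}\label{sec:lit}

\subsection{Adversarial learning}
The optimal adversarial risk was related to optimal transport in \cite{BCM,PJ}, and minimizers were shown to exist in \cite{AFM,BGM}. Bungert, Garc\'ia Trillos and Murray \cite{BGM} also constructed largest and smallest minimizers, as well as a minimizer with $C^{1,1/3}$ boundary. Their regularity theorem does not yield \eqref{eq:nec}. They gave a singular data distribution for which no minimizer satisfies a two-sided ball condition of radius $\e$, and Lemma \ref{lem:four} below adapts that obstruction.

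The limit $\e\to0$ has been studied through $\Gamma$-convergence \cite{BS}, minimizing movements \cite{BLS} and Hausdorff estimates \cite{MM}, with optimal rates obtained by Morris, Murray and Stinson \cite{MMS}. We borrow a competitor from \cite{MMS} in Lemma \ref{lem:basic}.

For budgets that are not small, the closest work is Frank's one dimensional theory \cite{Frank}. It establishes the necessary conditions at every budget and, under mild hypotheses, shows that the number of components does not increase with $\e$. Frank also observes that in examples uniqueness often fails for only a few budgets, and poses the problem of explaining this. Theorem \ref{thm:informal1} gives an explanation in the analytic setting. It can be compared with the piecewise linearity of the Lasso path \cite{LARS}.

\subsection{Variational methods and tame geometry}
The adversarial risk is a weighted version of the Minkowski-type perimeters studied in \cite{CDNV}, where irregular minimizers are exhibited and a regularity theory is proposed as a problem. The strategy of bounding the number of arcs of an optimizer and then using subanalytic geometry comes from optimal control; see \cite{Sus}. Three other classical ideas are used below: foliating a neighborhood of a stable hypersurface by the implicit function theorem, as in \cite{BBN}; passing from a Poincar\'e inequality to an inequality for sup-convolutions, as in \cite{BGL}; and Kneser's contraction toward nearest points \cite{Kne}.

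\section{Problem setup}\label{sec:setup}

Let $d\geq2$, let $\rho_0,\rho_1$ be probability densities on $\R^d$, and let $w_1=w\in(0,1)$ and $w_0=1-w$. We write $f_i=w_i\rho_i$, $\mu_i=f_i\,dx$ and $r=2\e$. Distances are Euclidean. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The densities $\rho_0,\rho_1$ are positive and $C^\infty$. For every $s>0$,
\[
\sup_{|y-x|\leq s}\rho_1(y)/\rho_0(x)\longrightarrow0\qquad\text{as }|x|\to\infty.
\]
\end{assumption}

Unless stated otherwise, constants depend only on the densities and on a compact subset of $(0,\infty)\times(0,1)$ containing $(\e,w)$.

The adversarial risk of a Borel set $A$ is
\[
R_\e(A)=\mu_0(\{\dist(\cdot,A)\leq\e\})+\mu_1(\{\dist(\cdot,A^c)\leq\e\}).
\]
Positive level sets of distance functions are Lebesgue null, so open and closed attack balls give the same risk. The \emph{robust regions} of $A$ are
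\[
E_0=\overline{\{\dist(\cdot,A)>\e\}},\qquad E_1=\overline{\{\dist(\cdot,A^c)>\e\}}.
\]
They are at distance at least $r$ from each other, and $R_\e(A)=1-W(E)$, where
\[
W(E):=\mu_0(E_0)+\mu_1(E_1).
\]
We call a pair $E=(E_0,E_1)$ of closed sets \emph{admissible} if $\dist(E_0,E_1)\geq r$. It is \emph{optimal} if it maximizes $W$ among admissible pairs and each $E_i$ is the closure of its interior. If $E$ is admissible, then every $A$ with
\begin{equation}\label{eq:between}
\{\dist(\cdot,E_1)<\e\}\subseteq A\subseteq\{\dist(\cdot,E_0)\geq\e\}
\end{equation}
has risk at most $1-W(E)$. Hence the minimizers of $R_\e$ are exactly the Borel sets satisfying \eqref{eq:between} for some optimal pair. Uniqueness will always mean uniqueness of the pair. This corresponds to uniqueness up to degeneracy in \cite{Frank}.

\subsection{Contact segments and regular pairs}
A \emph{contact segment} of an optimal pair is a segment $[p,q]$ with $p\in E_1$, $q\in E_0$ and $|p-q|=r$. Its \emph{normal} is $\nu=(q-p)/r$. Let $\Sigma$ be the set of midpoints of contact segments. It is contained in the boundary of every classifier satisfying \eqref{eq:between}.

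Consider two contact segments with midpoints $x,x'$ and normals $\nu,\nu'$. Expanding $|p-q'|^2\geq r^2$ and $|p'-q|^2\geq r^2$ gives
\[
|x-x'|^2-\e^2|\nu-\nu'|^2\geq2\e\,|(x-x')\cdot(\nu+\nu')|.
\]
It follows that
\begin{equation}\label{eq:lip}
|\nu-\nu'|\leq|x-x'|/\e,\qquad |(x-x')\cdot\nu|\leq|x-x'|^2/\e.
\end{equation}
In particular $\nu$, $p=x-\e\nu$ and $q=x+\e\nu$ are Lipschitz functions of $x\in\Sigma$. An interior point of $[p,q]$ has $p$ as its only nearest point in $E_1$, so distinct contact segments have disjoint interiors.

An optimal pair is \emph{regular} if $\Sigma$ is a compact $C^2$ hypersurface without boundary, possibly empty, and $(x,s)\mapsto x+s\nu(x)$ is a diffeomorphism from $\Sigma\times[-\e,\e]$ onto the closure of $\R^d\setminus(E_0\cup E_1)$. Otherwise it is \emph{singular}. A budget is \emph{regular} if all of its optimal pairs are regular. For a regular pair, the first variation gives \eqref{eq:nec}, as in \cite[Proposition 6.2]{GM}. This equation is elliptic because $|\e\kappa_i|<1$, so $\Sigma$ is in fact $C^\infty$ \cite[Lemma 17.16]{GT}.

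\subsection{Basic properties of minimizers}

\begin{lemma}\label{lem:basic}
Optimal pairs exist and have the following properties.
\begin{enumerate}[(i)]
\item $\inte E_0=\{\dist(\cdot,E_1)>r\}$, and likewise with the labels exchanged. Hence $\partial E_1=p(\Sigma)$ and $\partial E_0=q(\Sigma)$.
\item If $f_0(x)>2^df_1(y)$ whenever $|x-x_*|\leq r$ and $|y-x|\leq r$, then $x_*\in E_0$, and likewise with the labels exchanged. In particular $\R^d\setminus E_0$ lies in a fixed ball $B_{R_0}$.
\item If $E^n$ is optimal for $(\e_n,w_n)\to(\e,w)$, a subsequence converges in measure to a pair $E$ that is optimal for $(\e,w)$. If $E$ is regular, then along this subsequence $E_i^n\triangle E_i$ eventually lies in any given neighborhood of $\partial E_i$.
\item There are optimal pairs $E^\pm$ such that $E_1^-\subseteq E_1\subseteq E_1^+$ and $E_0^+\subseteq E_0\subseteq E_0^-$ for every optimal pair $E$.
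\end{enumerate}
\end{lemma}

\begin{proof}
(i) Any maximizer $F$ of $W$ satisfies $\{\dist(\cdot,F_1)>r\}\subseteq F_0\subseteq\{\dist(\cdot,F_1)\geq r\}$, since $f_0>0$. A point at distance exactly $r$ from $F_1$ is not interior to $F_0$. This proves (i). It also shows that replacing each $F_i$ by the closure of its interior changes only null sets and produces an optimal pair.

(ii) Add $\overline B(x_*,r)$ to $E_0$ and remove $G=E_1\cap B(x_*,2r)$ from $E_1$. The map $y\mapsto(x_*+y)/2$ moves points of $G$ by less than $r$, so it sends $G$ into $B(x_*,r)\setminus E_0$. Hence $W$ increases unless $G$ is null. Thus $G$ is null, hence empty, and (i) gives $x_*\in E_0$.

(iii) Pass to Kuratowski limits $F_i$ of the closed sets $E_i^n$. The pair $F$ is admissible, and $\limsup 1_{E_i^n}\leq1_{F_i}$. Applied to a maximizing sequence, this argument proves existence. If $G$ is optimal for $(\e,w)$, comparison with $(\{\dist(\cdot,G_1)\geq2\e_n\},G_1)$ shows that the values of the $E^n$ have lower limit at least $W(G)$. So $F$ is a maximizer and the convergence holds in measure. Let $E$ be the optimal pair obtained from $F$. If $E$ is regular, every point outside $E_0\cup E_1$ is at distance less than $r$ from both sets, so $F=E$. Then $E_i^n$ eventually lies in any metric neighborhood of $E_i$. By (i), it also eventually contains all points of $E_i$ at a given positive distance or more from $\partial E_i$.

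(iv) This is the lattice argument of \cite{BGM}. If $E,E'$ are optimal, then $(E_0\cap E_0',E_1\cup E_1')$ and $(E_0\cup E_0',E_1\cap E_1')$ are admissible and have the same total value, so both are maximizers. By (iii) there are optimal pairs that maximize and minimize $\mu_1(E_1)$, and these are $E^+$ and $E^-$.
\end{proof}

To start the path at the Bayes classifier we use the following fact. Its proof, in Appendix \ref{app:small}, combines a standard singular perturbation with the reduction to normal lines from \cite[Theorem 6.4]{GM}. We call the Bayes boundary $\{f_0=f_1\}$ \emph{non-degenerate} if $\nabla(f_0-f_1)\neq0$ on it.

\begin{proposition}\label{prop:small}
If the Bayes boundary is non-degenerate, then for all small $\e>0$ the optimal pair is unique and regular. If the densities are analytic, $\Sigma$ depends analytically on such $\e$.
\end{proposition}

\section{Necessary conditions and structure of minimizers in two dimensions}\label{sec:plane}

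In this section $d=2$. Write $\nu=(\cos\theta,\sin\theta)$ and $\tau=(-\sin\theta,\cos\theta)$. Along a curve parametrized by arc length, \eqref{eq:nec} is the system
\begin{equation}\label{eq:ode}
x'=\tau,\qquad \theta'=\kappa=\frac1\e\,\frac{f_1(x-\e\nu)-f_0(x+\e\nu)}{f_1(x-\e\nu)+f_0(x+\e\nu)}.
\end{equation}

\begin{theorem}\label{thm:structure}
There are constants $c,C>0$ such that every optimal pair has the following properties.
\begin{enumerate}[(i)]
\item $\Sigma$ has length at most $C$ and at most $C$ components. Each component is a point, a compact arc or a closed curve. The arcs and closed curves solve \eqref{eq:ode}.
\item $\partial E_1$ is a finite union of disjoint Jordan curves, and it is the image under $p$ of the arcs and closed curves. On their union $p$ is an immersion, and it is injective except that it identifies the endpoints of the arcs in pairs. Each identification produces a corner at which the two normals make an angle in $[c,\pi-c]$. The same holds for $q$ and $\partial E_0$.
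\item The pair is regular if and only if $\partial E_1$ has no corner.
\end{enumerate}
\end{theorem}

We first exclude thin parts, then cusps, and then short gaps in $\Sigma$. The differential equation is derived last. We may assume $E_1\neq\emptyset$. Assumption \ref{ass} distinguishes the labels only by making $\Sigma$ bounded, so all the arguments below are symmetric in the two labels.

By \eqref{eq:lip}, $\Sigma$ is covered by a bounded number of Lipschitz graphs, and $\HH^1(\Sigma)\leq C$. At almost every point of $\Sigma$ the tangent is $\tau$, and the tangential derivative of $\nu$ is $\kappa\tau$ for some $|\kappa|\leq1/\e$. The map $(x,s)\mapsto x+s\nu(x)$ has Jacobian $|1+s\kappa|$. We introduce two measures on $\Sigma$:
\[
m_0=f_0(q)(1+\e\kappa)\,\HH^1,\qquad m_1=f_1(p)(1-\e\kappa)\,\HH^1.
\]
Let $h=\dist(\cdot,E_1)-r$, so that $\inte E_0=\{h>0\}$. Joining a point $y\in\inte E_0$ to a nearest point of $E_1$ shows that
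\begin{equation}\label{eq:ray}
y=q(x)+h(y)\nu(x)\quad\text{for some }x\in\Sigma,\qquad\text{and}\qquad h(y)=\dist(y,\partial E_0).
\end{equation}

\begin{lemma}\label{lem:thin}
For $0<t\leq\e$, the set of points of $\inte E_i$ that belong to no open disc of radius $t$ contained in $E_i$ has area at most $C_0t^2$.
\end{lemma}

\begin{proof}
For $x\in\Sigma$ let $\ell_0(x)=\sup\{s\geq0:h(q(x)+s\nu(x))=s\}$, and define $\ell_1$ symmetrically. Compare $E$ with the admissible pair $(\{h\geq t\},\{\dist(\cdot,E_1)\leq t\})$, where $0<t\leq r$.

The set $E_1$ gains at least the initial piece of length $t$ of each contact segment. These pieces have disjoint interiors, so by the area formula the gain in $\mu_1$ is at least $t\,m_1(\Sigma)-Ct^2$. By \eqref{eq:ray}, the loss in $\mu_0$ is at most $\int\min(t,\ell_0)\,dm_0+Ct^2$. Optimality gives the first inequality below, and the second follows by symmetry:
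\[
t\,m_1(\Sigma)\leq\int\min(t,\ell_0)\,dm_0+Ct^2,\qquad t\,m_0(\Sigma)\leq\int\min(t,\ell_1)\,dm_1+Ct^2.
\]
Adding them, we obtain
\[
\int(t-\ell_0)_+\,dm_0+\int(t-\ell_1)_+\,dm_1\leq Ct^2.
\]
With $2t$ in place of $t$, this yields $m_0(\{\ell_0<t\})\leq Ct$ for $t\leq\e$.

If $\ell_0(x)\geq t$ in \eqref{eq:ray}, then $y$ belongs to a disc of radius $t$ in $E_0$, centered at $y$ or at $q(x)+t\nu(x)$. The set in the statement is therefore contained in $\{q(x)+s\nu(x):\ell_0(x)<t,\ 0<s<t\}$. Its area is at most $Ct\,m_0(\{\ell_0<t\})+Ct^2\leq C_0t^2$.
\end{proof}

For $q\in\partial E_0$, let $N(q)$ be the compact set of normals of the contact segments ending at $q$. Since $h(y)\leq|y-q+r\nu|-r$ for $\nu\in N(q)$, we have
\begin{equation}\label{eq:ball}
0\leq h(y)\leq\nu\cdot(y-q)+\frac{|y-q|^2}{2r}\qquad\text{for }y\in E_0,\ \nu\in N(q).
\end{equation}
We also use two standard facts about distance functions. Every limit of gradients of $h$ at points tending to $q$ belongs to $N(q)$, and
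\begin{equation}\label{eq:dir}
h(q+se)=s\min_{\nu\in N(q)}\nu\cdot e+o(s)\qquad\text{as }s\downarrow0.
\end{equation}

\begin{lemma}\label{lem:cusp}
There is a constant $\alpha_0\in(0,1/50)$ such that any two vectors of $N(q)$ make an angle of at most $\pi-2\alpha_0$. Near each of its boundary points, $E_0$ is the epigraph of a Lipschitz function. The same holds for $E_1$.
\end{lemma}

\begin{proof}
Take $q=0$, and choose coordinates in which the two vectors are $\nu^\pm=(\sin\alpha,\pm\cos\alpha)$ with $\alpha\in[0,\pi/2]$. Suppose that $2\tan\alpha<\eta<1/3$. We will show that $\eta\geq2/(9C_0)$, which bounds $\alpha$ from below.

\textbf{Step 1: [The distance varies slowly in the horizontal direction]} Let $y_n\to0$ in $E_0\setminus\{0\}$, with $y_n/|y_n|\to u$. By \eqref{eq:ball}, $\nu\cdot u\geq0$ for all $\nu\in N(0)$. Taking $\nu=\nu^\pm$ gives $|u_2|\leq\sin\alpha$.

Suppose in addition that $h$ is differentiable at $y_n$, and that the nearest points $p_n\in E_1$ converge to $-r\nu^*$. Then $\nabla h(y_n)\to\nu^*\in N(0)$. Since $|p_n|\geq r$,
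\[
h(y_n)\geq|y_n-p_n|-|p_n|\geq-\frac{p_n}{|p_n|}\cdot y_n.
\]
Together with \eqref{eq:ball}, this gives $0\leq\nu^*\cdot u\leq\min_\pm\nu^\pm\cdot u\leq\sin\alpha$. Hence $|\nu_1^*|\leq2\tan\alpha<\eta$.

It follows that in a small closed square $Q$ centered at $0$ we have $E_0\cap Q\subseteq\{|y_2|\leq|y_1|\}$, and $|\partial_1h|\leq\eta$ almost everywhere on $\{h>0\}$. Therefore
\begin{equation}\label{eq:aniso}
|h_+(y)-h_+(z)|\leq\eta|y_1-z_1|+|y_2-z_2|\qquad\text{for }y,z\in Q.
\end{equation}

\textbf{Step 2: [Find a thin part of large area]} Let $H(y_1)$ be the maximum of $h_+$ on the vertical section of $Q$ at $y_1$. The function $H$ is $\eta$-Lipschitz. Since $0$ is in the closure of $\{h>0\}$, there are points $y$ arbitrarily close to $0$ with $t:=h(y)=H(y_1)>0$. For $y$ close enough to $0$, all the points considered below lie in $Q$.

By \eqref{eq:aniso}, the rhombus $\{z:\eta|z_1-y_1|+|z_2-y_2|<t\}$ lies in $\inte E_0$. Its area is $2t^2/\eta$. If a disc of radius $3t$ in $E_0$ met the rhombus, its center $z$ would satisfy
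\[
3t\leq h(z)\leq H(z_1)\leq t+\eta\,(t/\eta+3t)<3t,
\]
which is impossible. Lemma \ref{lem:thin} now gives $2t^2/\eta\leq9C_0t^2$, as claimed.

\textbf{Step 3: [The boundary is Lipschitz]} The point $q$ is not isolated in $E_0$, so by \eqref{eq:ball} the set $N(q)$ lies in a closed half circle. It therefore lies in an arc of length at most $\pi-2\alpha_0$. If $e$ is the midpoint of this arc, then $\partial_eh\geq\frac12\sin\alpha_0$ almost everywhere near $q$. Thus $\{h>0\}$ is locally the region above a Lipschitz graph.
\end{proof}

\begin{lemma}\label{lem:gap}
There is a constant $\delta>0$ such that any two points of $\Sigma$ at distance less than $\delta$ are joined by an arc of $\Sigma$ of length at most $2\delta$.
\end{lemma}

\begin{proof}
\textbf{Step 1: [Order the contact segments]} Put the first point at the origin, with normal $e_2$, and let $B$ be the closed disc of radius $\e/20$ about it. Write $\Delta$ for the increment between two points $x,x'\in\Sigma\cap B$. By \eqref{eq:lip}, $|\Delta x_2|\leq\frac3{20}|\Delta x|$, so $\Sigma\cap B$ is a Lipschitz graph over a compact subset of the horizontal axis. Also $|\Delta q|\leq2|\Delta x|$. Applying \eqref{eq:ball} at $q(x)$ and at $q(x')$ gives
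\begin{equation}\label{eq:horizontal}
|\Delta q_2|\leq\Big(\frac{\max(|x|,|x'|)}{\e}+\frac{|\Delta q|}{2r}\Big)|\Delta q|\leq\frac{|\Delta q|}{10}.
\end{equation}
Moreover $\Delta x\cdot\Delta q=|\Delta x|^2+\e\,\Delta x\cdot\Delta\nu\geq0$. Both vectors are nearly horizontal, so the first coordinate of $q(x)$ is a nondecreasing function of $x_1$. The same is true of $p(x)$.

\textbf{Step 2: [Fill a gap]} If the lemma fails, the graph has two consecutive points $x,x'$ within $2\delta$ of the origin, with $x_1<x_1'$. Since $\Delta p+\Delta q=2\Delta x\neq0$, we may assume by symmetry that $q:=q(x)$ and $q':=q(x')$ are distinct.

We measure angles from $e_1$. By \eqref{eq:horizontal}, $q'-q$ has angle $O(\delta)$, while $\nu(x)$ has angle $\pi/2+O(\delta)$. By \eqref{eq:ball} with $y=q'$, every vector in $N(q)$ has angle at most $\pi/2+O(\delta)$ in absolute value. Lemma \ref{lem:cusp} excludes the angles close to $-\pi/2$. For $\delta$ small, all the angles in $N(q)$ thus lie in
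\begin{equation}\label{eq:angles}
[-\pi/2+\alpha_0,\ \pi/2+\alpha_0/4].
\end{equation}
By \eqref{eq:dir}, the ray from $q$ at angle $\alpha_0/2$ starts inside $E_0$, and the ray at angle $-\alpha_0/2$ starts outside. So for every small $s>0$ there is a point $q_s\in\partial E_0$ between these rays with $|q_s-q|=s$. Choose $\nu_s\in N(q_s)$.

Along a sequence $s\to0$ we have $(q_s-q)/s\to u$ and $\nu_s\to\nu^*\in N(q)$. Inequality \eqref{eq:ball}, at $q$ and at $q_s$, gives $\nu^*\cdot u=0$. In view of \eqref{eq:angles}, the angle of $\nu^*$ is within $\alpha_0/2$ of $\pi/2$. Hence $x_s=q_s-\e\nu_s$ belongs to $\Sigma\cap B$ for small $s$ in the sequence. The first coordinate of $q_s$ lies strictly between those of $q$ and $q'$. By Step 1, $x_s$ lies strictly between $x$ and $x'$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
By Lemma \ref{lem:gap}, the components of $\Sigma$ are points, compact arcs and closed curves, at mutual distance at least $\delta$. Their number is therefore bounded.

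\textbf{Step 1: [Derive the necessary condition]} Let $Z_i$ be the set of points of $\partial E_i$ at which more than one contact segment ends. Where $\partial E_i$ has a tangent line, every contact normal is orthogonal to it by \eqref{eq:ball}, and opposite normals are excluded by Lemma \ref{lem:cusp}. Hence $\HH^1(Z_i)=0$. The area formula then gives $m_0(q^{-1}(Z_0))=m_1(p^{-1}(Z_1))=0$.

Let $\varphi:\R^2\to[0,1]$ be continuous. Add to $E_1$ the points $p(x)+s\nu(x)$ with $x\in\Sigma$ and $0\leq s\leq t\varphi(p(x))$. Delete from $E_0$ the points at distance less than $r$ from the enlarged set. The gain in $\mu_1$ is $t\int\varphi\circ p\,dm_1+O(t^2)$. If a point $y=q(x)+h(y)\nu(x)$ is deleted, then some $p'\in E_1$ satisfies
\[
r+h(y)\leq|y-p'|<r+t\varphi(p').
\]
Thus $h(y)\leq t\varphi_t(x)$, where $\varphi_t(x)=\max\{\varphi(p'):p'\in E_1,\ |p'-q(x)|\leq r+2t\}$. The loss in $\mu_0$ is at most $t\int\varphi_t\,dm_0+O(t^2)$. As $t\to0$, $\varphi_t(x)\to\varphi(p(x))$ whenever $q(x)\notin Z_0$. Optimality therefore gives $p_\sharp m_1\leq p_\sharp m_0$.

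By symmetry $q_\sharp m_0\leq q_\sharp m_1$. So the total masses agree, and $p_\sharp m_1=p_\sharp m_0$. Both measures then vanish on $p^{-1}(Z_1)$, and $p$ is injective on the complement of that set. We conclude that $m_0=m_1$. This is \eqref{eq:ode} almost everywhere, and hence everywhere on each arc and closed curve. This proves (i).

\textbf{Step 2: [Describe the corners]} By \eqref{eq:ode}, $|\e\kappa|<1$, so $p'=(1-\e\kappa)\tau$ never vanishes. In particular $p$ is injective on arcs of length $2\delta$, along which $\tau$ is nearly constant. If $p(x)=p(x')$ and $x\neq x'$, Lemma \ref{lem:gap} then forces
\[
\e|\nu(x)-\nu(x')|=|x-x'|\geq\delta.
\]
With Lemma \ref{lem:cusp}, the angle between the two normals lies in $[c,\pi-c]$. This cannot happen if $x$ is an interior point of an arc or lies on a closed curve, since $\nu(x')$ would then be orthogonal to $\tau(x)$ by \eqref{eq:ball}.

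By Lemma \ref{lem:cusp}, $\partial E_1=p(\Sigma)$ is a finite union of disjoint Jordan curves. It has no isolated points, so it is the image of the arcs and closed curves alone, and each end of an arc is glued to exactly one other end. This proves (ii).

\textbf{Step 3: [Characterize regular pairs]} If there are no corners, there are no arcs. There are no isolated points either, because such a point would share its image under $p$ with a point of a closed curve. The map $x+s\nu(x)$ is then an injective local diffeomorphism on $\Sigma\times[-\e,\e]$. The union of its image with $E_0$ and $E_1$ is open and closed, so it is the whole plane, and the pair is regular. The converse is clear.
\end{proof}

\section{Global minimizers near a regular pair in any dimension}\label{sec:regular}

We now let $d\geq2$ be arbitrary. The next result places all optimal pairs near a regular one in a finite dimensional family. It assumes no regularity of the nearby pairs, and it allows the second variation to be degenerate.

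\begin{proposition}\label{prop:local}
Let $E$ be a regular optimal pair for $(\tilde\e,\tilde w)$, and let $\Sigma$ have $k$ components. There is a smooth family of normal graphs $\Sigma(t,\e,w)$ over $\Sigma$, defined for $t\in[-t_0,t_0]^k$ and $(\e,w)$ near $(\tilde\e,\tilde w)$, with the following property. Let $F(t,\e,w)$ be the pair of robust regions of the bounded set with boundary $\Sigma(t,\e,w)$. If $(\e,w)$ is close enough to $(\tilde\e,\tilde w)$, then every optimal pair close enough to $E$ in measure is regular and equals $F(t,\e,w)$ for some $t$. If the densities are analytic, the family and the numbers $\int_{F_i}\rho_i$ are analytic in $(t,\e,w)$.
\end{proposition}

\begin{proof}
The case $k=0$ follows from Lemma \ref{lem:basic}(iii). Otherwise we work on each component $M$ of $\Sigma$ separately.

\textbf{Step 1: [Construct a foliation]} For the normal graph of $u\in C^{4,1/2}(M)$, with shape operator $S$, set
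\[
\Phi(u,\e,w)=\log\frac{f_0(x+\e\nu)\det(I+\e S)}{f_1(x-\e\nu)\det(I-\e S)}\in C^{2,1/2}(M).
\]
For $u$ small and $\e$ near $\tilde\e$ the closed normal tube remains embedded. The first variation of the risk in the direction $v$ is $\int(e^\Phi-1)v\,dm_u$, where $m_u$ is a measure with positive density. Let $L=D_u\Phi(0,\tilde\e,\tilde w)$, and let $m$ be the measure at $u=0$. Since $\Phi$ vanishes at the base point, $\int v_1Lv_2\,dm$ is the second variation of the risk. So $L$ is symmetric and nonnegative. It is elliptic, with principal part $-\sum_i2\tilde\e(1-\tilde\e^2\kappa_i^2)^{-1}\partial_{ii}$. Because $M$ is connected, its lowest eigenvalue is simple and has a positive eigenfunction.

The map $(v,\lambda)\mapsto(Lv-\lambda,\int v\,dm)$, with $\lambda\in\R$, is Fredholm of index zero. An element of its kernel has $\int vLv\,dm=0$ and $\int v\,dm=0$, so it vanishes. By the implicit function theorem there are functions $u(t,\e,w)$ and $\lambda(t,\e,w)$, analytic if the densities are, such that
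\begin{equation}\label{eq:leaf}
\Phi(u,\e,w)=\lambda,\qquad\int u\,dm=t.
\end{equation}
At the base point, $v=\partial_tu$ is a positive multiple of the ground state if $\ker L\neq0$, and of $L^{-1}1$ otherwise. In both cases $v>0$, and
\begin{equation}\label{eq:lambda}
\lambda=0,\qquad\partial_t\lambda=\int vLv\,dm\geq0.
\end{equation}
These graphs define $\Sigma(t,\e,w)$. By Stokes' theorem, $\int_{F_i}\rho_i$ is analytic when the densities are.

\textbf{Step 2: [Use the leaves as coordinates]} Fix $(\e,w)$. Let $p(y,t)$ and $q(y,t)$ be the ends of the normal segment of length $r$ centered at the point of the leaf $t$ above $y\in M$. Parallel hypersurfaces have the same normal velocity, which is positive here. For small $t_0$, the maps $p$ and $q$ therefore embed $M\times[-t_0,t_0]$ onto neighborhoods of the corresponding components of $\partial E_1$ and $\partial E_0$. By \eqref{eq:leaf}, the measures $\mu_1$ and $\mu_0$ are given in these coordinates by
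\[
g(y,t)\,dy\,dt\qquad\text{and}\qquad e^{\lambda(t)}g(y,t)\,dy\,dt
\]
with the same function $g\geq c>0$. In this proof constants depend on $E$, but they remain fixed as $t_0$ and the parameter neighborhood shrink.

The function $(y',t')\mapsto|q(y',t')-p(y,t)|^2$ equals $r^2$ at $(y,t)$. Its $y'$-gradient vanishes there, and its $t'$-derivative is positive nearby. So there is a constant $K$ such that, for $t_0$ small,
\begin{equation}\label{eq:exclude}
t'<t-K\dist_M(y,y')^2\quad\Longrightarrow\quad|q(y',t')-p(y,t)|<r.
\end{equation}

Let $E'$ be an optimal pair near $E$. By Lemma \ref{lem:basic}(iii), $E'$ agrees with all the pairs $F(t,\e,w)$ outside the coordinate neighborhoods, and $p(y,-t_0)\in E_1'$. Define
\[
a(y)=\max\{t:p(y,t)\in E_1'\},\qquad b(y)=\sup_{y'\in M}\big[a(y')-K\dist_M(y,y')^2\big].
\]
Then $-t_0\leq a\leq b\leq t_0$. By \eqref{eq:exclude}, $q(y,t)\notin E_0'$ for $t<b(y)$. The contribution $W_M(E')$ of these two neighborhoods to $W(E')$ thus satisfies
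\begin{equation}\label{eq:upper}
W_M(E')\leq\int_MH(y,b(y))\,dy-c\int_M(b-a)\,dy,\qquad H(y,t):=\int_{-t_0}^tg+\int_t^{t_0}e^\lambda g.
\end{equation}
The corresponding contribution for the leaf $t$ is exactly $\int_MH(y,t)\,dy$.

\textbf{Step 3: [Control the oscillation]} For $0<s\leq1$ let
\[
a_s(y)=\sup_{y'\in M}\big[a(y')-K\dist_M(y,y')^2/s\big].
\]
Then $a\leq a_s\leq b$, and the Hopf--Lax formula gives $\partial_sa_s=|\nabla a_s|^2/(4K)$ almost everywhere. So for some $s$ we have $\int|\nabla a_s|^2\leq4K\int(b-a)$. Also $\int(b-a_s)^2\leq\int(b-a)$ if $t_0\leq1/2$. By the Poincar\'e inequality on $M$,
\begin{equation}\label{eq:poincare}
\min_{t\in\R}\int_M(b-t)^2\,dy\leq C\int_M(b-a)\,dy.
\end{equation}

\textbf{Step 4: [Compare with a leaf]} By the intermediate value theorem there is $\bar t\in[-t_0,t_0]$ with $\int(b-\bar t)\,g(y,\bar t)\,dy=0$. This number is the mean of $b$ for a weight bounded above and below. Hence \eqref{eq:poincare} gives $\int(b-\bar t)^2\leq C\int(b-a)$.

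We have $\partial_tH=(1-e^\lambda)g$. Given $\eta>0$, \eqref{eq:lambda} shows that $\partial_t^2H\leq\eta$ once $t_0$ and the parameter neighborhood are small. Expand $H(y,b(y))$ about $\bar t$ in \eqref{eq:upper}. The linear term integrates to zero, and so
\[
W_M(E')\leq\int_MH(y,\bar t)\,dy-(c-C\eta)\int_M(b-a)\,dy.
\]
Choose $\eta<c/C$ and sum over the components. Since $E'$ is optimal and $F(\bar t,\e,w)$ is admissible, $a=b=\bar t$ almost everywhere on each component. Thus $E_i'\subseteq F_i$ up to null sets, and optimality forces $E'=F$. This pair is regular because its closed normal tube is embedded.
\end{proof}

\begin{corollary}\label{cor:open}
The set of $(\e,w)$ for which all optimal pairs are regular is open. Near each of its points, all optimal pairs belong to finitely many of the families of Proposition \ref{prop:local}.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:basic}(iii), the optimal pairs at such a point form a compact set for convergence in measure. Cover it by finitely many of the neighborhoods in Proposition \ref{prop:local}. By the same lemma, these neighborhoods contain all optimal pairs for nearby parameters.
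\end{proof}

\section{Geometric evolution and topological changes}\label{sec:path}

We say that a family of optimal pairs \emph{evolves analytically} on an open interval of budgets if two conditions hold.
\begin{enumerate}[(a)]
\item Locally in $\e$, the set $\Sigma$ without its isolated points is the image of a fixed compact manifold (possibly with boundary if $d=2$) under $C^2$ embeddings that depend analytically on $\e$ and satisfy \eqref{eq:nec}.
\item Up to a homeomorphism of $\R^d$, the sets $E_0$, $E_1$, $\Sigma$ and the optimal classifier $\{\dist(\cdot,E_1)<\e\}$ do not depend on $\e$.
\end{enumerate}
By (a), \eqref{eq:nec} can be differentiated in $\e$. So $\Sigma$ is a classical solution of the evolution equation of \cite[Section 6.1]{GM}. In the plane, a normal velocity $v$ changes $\nu$ at the rate $-v'\tau$ and $\kappa$ at the rate $-v''-\kappa^2v$, which gives the form \eqref{eq:flow}.

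\begin{theorem}\label{thm:path}
Let $\rho_0,\rho_1$ be analytic and satisfy Assumption \ref{ass}, and fix $w\in(0,1)$. Let $J=(0,\infty)$ if $d=2$, and let $J$ be the open set of regular budgets if $d\geq3$. There is a set $D\subset J$, with no accumulation point in $J$, such that on each component of $J\setminus D$:
\begin{enumerate}[(i)]
\item the pairs $E^+$ and $E^-$ evolve analytically, and $\min R_\e$ is analytic in $\e$;
\item the optimal pair is unique either for every budget or for none.
\end{enumerate}
For all but countably many $w$, the optimal pair is unique for every $\e\in J\setminus D$.
\end{theorem}

In the proof, ``definable'' means globally subanalytic. The facts we use about such sets are stated in Appendix \ref{app:tame}.

\begin{proof}
We let $w$ vary as well. The set of $(\e,w)$ with $\e\in J$ is open, so it is covered by the interiors of countably many small compact rectangles $\Lambda$. It suffices to find, in each $\Lambda$, finitely many exceptional budgets for each $w$, and finitely many exceptional weights.

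\textbf{Step 1: [Reduce to finitely many parameters]} We construct a bounded definable set $\mathcal X$ of triples $(\e,w,\xi)$, with $(\e,w)\in\Lambda$, and admissible pairs $F(\e,w,\xi)$. Each $F_i$ will be the closure of its interior, the masses $\int_{F_i}\rho_i$ will be definable, and every optimal pair will occur among the $F$. For $d\geq3$ this is provided by Corollary \ref{cor:open}.

Let $d=2$, and let $C$ be the constant of Theorem \ref{thm:structure}. The parameter $\xi$ consists of an integer $0\leq n\leq C$ and $n$ triples
\[
(x_j,\theta_j,l_j)\in\overline B_{R_0}\times[0,2\pi]\times(0,C].
\]
For $n=0$ we set $F=(\R^2,\emptyset)$. Otherwise, solve \eqref{eq:ode} on $[0,l_j]$ with initial value $(x_j,\theta_j)$. The right-hand side of \eqref{eq:ode} is bounded and analytic, so its flow is globally defined and analytic in all variables. Let $P$ and $Q$ be the unions of the resulting curves $p_j=x-\e\nu$ and $q_j=x+\e\nu$. These sets form definable families. Put
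\[
F_1=\overline{\{\dist(\cdot,Q)>\max(r,\dist(\cdot,P))\}},\qquad F_0=\overline{\{\dist(\cdot,P)>\max(r,\dist(\cdot,Q))\}}.
\]
Let $\mathcal X$ consist of the parameters for which the following first order conditions hold:
\begin{itemize}
\item $F$ is admissible and $\R^2\setminus F_0\subseteq B_{R_0}$;
\item $\partial F_1=P$ and $\partial F_0=Q$;
\item the maps $p$ and $q$ are injective on the disjoint union of the intervals $(0,l_j)$.
\end{itemize}
Then $\mathcal X$ is definable. Given an optimal pair with $E_1\neq\emptyset$, parametrize each arc and closed curve of $\Sigma$ once. Theorem \ref{thm:structure} gives $P=\partial E_1$ and $Q=\partial E_0$, and Lemma \ref{lem:basic}(i) then gives $F=E$. So every optimal pair occurs.

It remains to treat the masses. On $\mathcal X$, near all but finitely many points of $P$, the set $F_1$ occupies exactly one side of $P$. This is the side opposite to $\nu$, because $F_1$ avoids the disc $B(q,r)$. So the $p_j$ form the oriented boundary of $F_1$. Similarly, the $q_j$ form the oriented boundary of $\R^2\setminus F_0$. Choose analytic one-forms with $d\omega_i=\rho_i\,dx$. Green's theorem gives
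\[
\int_{F_1}\rho_1=\sum_j\int_{p_j}\omega_1,\qquad\int_{F_0}\rho_0=1-\sum_j\int_{q_j}\omega_0.
\]
For each $n$, the right-hand sides are analytic near the closed parameter box, so they are definable.

\textbf{Step 2: [Select the extremal minimizers]} The set of points of $\mathcal X$ that maximize $W$ for their value of $(\e,w)$ is definable, and it represents exactly the optimal pairs. Among these, $E^+$ and $E^-$ are the ones that maximize and minimize $\int_{F_1}\rho_1$. For fixed $w$, definable choice gives bounded definable functions $\xi^\pm(\e)$ representing them. When $d=2$ we choose representatives with the least $n$, so that each arc or closed curve corresponds to one index $j$.

Outside a finite set of budgets, $\xi^\pm$ and $\min R_\e$ are analytic. In the plane, whether the $j$th curve is closed is a definable condition, so it too is locally constant outside a finite set. This proves (a). In the plane, (b) follows from Hardt's theorem after removing finitely many more budgets, since all the sets in (b) form definable families. For $d\geq3$ the closed normal tubes move by a smooth isotopy, which extends to $\R^d$.

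\textbf{Step 3: [Locate the failure of uniqueness]} Let $U\subseteq\Lambda$ be the set where $E^+\neq E^-$. It is definable, being the set where $\int_{E_1^+}\rho_1>\int_{E_1^-}\rho_1$. For fixed $w$ its section is a finite union of points and intervals. This gives (ii).

For fixed $\e$, the maximum of $W$ is a convex function of $w$, and $\int_{E_1}\rho_1-\int_{E_0}\rho_0$ is a subgradient for every optimal pair $E$. At points of $U$, the pairs $E^+$ and $E^-$ give different subgradients. So the section of $U$ at each $\e$ is countable, and therefore finite. Hence $\dim U\leq1$, and only finitely many $w$ have an infinite section. For every other $w$ we add the finite section to $D$.
\end{proof}

\begin{corollary}
Assume the hypotheses of Theorem \ref{thm:path}.
\begin{enumerate}[(i)]
\item If the optimal pair is unique at $\tilde\e\in J$, then $E^\pm$ evolve analytically on an interval on each side of $\tilde\e$, and they converge to that pair as $\e\to\tilde\e$. If the pair is also regular, the topology does not change at $\tilde\e$.
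\item If $d=2$ and the Bayes boundary is non-degenerate, $D$ can be taken finite in every bounded interval. If in addition $w_0>w_1$, it can be taken finite.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem \ref{thm:path}, Lemma \ref{lem:basic}(iii) and Proposition \ref{prop:local}. The first claim in (ii) follows from Proposition \ref{prop:small}. If $w_0>w_1$, then $W(E)\geq w_0$ gives $\mu_0(E_0)\geq w_0-w_1$, so $E_0$ meets a ball independent of $\e$. For large $\e$, $E_1$ then lies in $\{f_0>f_1\}$. This would give $W(E)<w_0$ unless $E_1$ is empty.
\end{proof}

\begin{remark}
If $\rho_0$ and $\rho_1$ are mixtures of isotropic Gaussians with distinct variances, Assumption \ref{ass} holds after possibly exchanging the labels. By Sard's theorem, the Bayes boundary is non-degenerate for almost every $w$. For such planar data, the path from the Bayes classifier to any given budget consists of finitely many analytic pieces.
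\end{remark}

\section{Formation of singularities}\label{sec:sing}

\begin{theorem}\label{thm:sing}
\leavevmode
\begin{enumerate}[(i)]
\item Let $d=2$, and let $\e_*>0$ be a boundary point of the set of regular budgets. Then $\e_*$ has both a regular and a singular optimal pair. In particular, on an interval where the optimal pair is unique, it is either always regular or always singular.
\item There is a planar mixture of four Gaussians, satisfying Assumption \ref{ass}, for which all small budgets are regular and every optimal pair at $\e=1$ is singular.
\item For every $d\geq3$ there are analytic densities satisfying Assumption \ref{ass}, and a weight $w$, for which the optimal pair is unique for all $\e\in(0,1]$, regular for small $\e$, and singular at $\e=1$.
\end{enumerate}
\end{theorem}

Both examples use the same configuration. Given $o\in\R^d$, set
\[
a_\pm=o\pm\alpha e_1-\beta e_d,\qquad b_\pm=o\pm\alpha e_2+\beta e_d,
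\]
where $(\alpha,\beta)=(3/2,0)$ if $d=2$, and $(\alpha,\beta)=(5/4,1/2)$ if $d\geq3$. In both cases each $a_\pm$ is at distance $\sqrt{2\alpha^2+4\beta^2}>2$ from each $b_\pm$, while $\alpha^2+(1+\beta)^2<4$.

\begin{lemma}\label{lem:four}
Let $\e=1$, and let $\delta>0$ be smaller than an absolute constant. If $E_1$ meets both balls $B(a_\pm,\delta)$ and $E_0$ meets both balls $B(b_\pm,\delta)$, then the optimal pair $E$ is singular.
\end{lemma}

\begin{proof}
The point $o$ is at distance less than $2$ from both sets, so it belongs to neither. If $E$ were regular, $o$ would lie on a contact segment $[p,q]$. One endpoint, say $p$, would satisfy $|p-o|\leq1$. The average of $|p-b_+|^2$ and $|p-b_-|^2$ is
\[
|p-o-\beta e_d|^2+\alpha^2\leq(1+\beta)^2+\alpha^2<4.
\]
For small $\delta$ this contradicts $\dist(p,E_0)\geq2$.
\end{proof}

\subsection{Two dimensions}

\begin{proof}[Proof of Theorem \ref{thm:sing}(i) and (ii)]
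(i) The regular budgets form an open set, so $\e_*$ has a singular optimal pair. Take regular optimal pairs $E^n$ at budgets $\e_n\to\e_*$, converging in measure to an optimal pair $E$. We show that $E$ is regular.

By Theorem \ref{thm:structure}, $\Sigma^n$ consists of a bounded number of closed solutions of \eqref{eq:ode} of bounded length. Along a subsequence, the curves $\partial E_1^n$ converge in $C^1$ to finitely many immersed closed curves. Their union contains $\partial E_1$, because a closed disc disjoint from it is eventually contained in $E_1^n$ or disjoint from $E_1^n$. If $E$ were singular, $\partial E_1$ would have a corner with two non-parallel tangents. Two branches of the limit curves would then cross transversally at that corner. Transversal crossings persist under $C^1$ perturbations, which contradicts the fact that $\partial E_1^n$ is embedded.

(ii) Let $\rho_1$ be the equal mixture of the Gaussians $\mathcal N(a_\pm,\sigma^2I)$, and let $\rho_0$ be that of $\mathcal N(b_\pm,2\sigma^2I)$. For each $\sigma$, choose $w\in[1/3,2/3]$ so that the Bayes boundary is non-degenerate. Small budgets are regular by Proposition \ref{prop:small}. At $\e=1$ and for small $\delta$, the closed balls of radius $\delta$ about the four means form an admissible pair, whose value tends to $1$ as $\sigma\to0$. For small $\sigma$, every optimal pair therefore satisfies the hypothesis of Lemma \ref{lem:four}.
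\end{proof}

\subsection{Higher dimensions}
For $d\geq3$ a hyperplane separates $a_\pm$ from $b_\pm$. This lets us combine Lemma \ref{lem:four} with a monotonicity condition that forces uniqueness. Let $D_0=E_0^-\setminus E_0^+$ and $D_1=E_1^+\setminus E_1^-$.

\begin{lemma}\label{lem:unique}
Suppose that $|\nabla\log f_0|\leq L$ on $\R^d$, that $x\cdot\nabla\log f_0\geq K$ on $D_0$, and that $x\cdot\nabla\log f_1\leq-K$ on $D_1$. If $2K>d+rL$, then the optimal pair is unique.
\end{lemma}

\begin{proof}
Since $E^+$ and $E^-$ have the same value, $\mu_0(D_0)=\mu_1(D_1)=:M$. Suppose that $M>0$. For small $t>0$, consider
\[
G^-=\big(\{\dist(\cdot,E_0^-)\leq tr\},\,E_1^-\big),\qquad G^+=\big(\{\dist(\cdot,E_1^+)\geq(1+t)r\},\,E_1^+\big).
\]
Write $W(G^-)=W(E^-)+\gamma^-_t$ and $W(G^+)=W(E^+)-\gamma^+_t$. Both $\gamma^\pm_t$ tend to $0$ with $t$. The dilated pairs $(1-t)^{-1}G^-$ and $(1+t)^{-1}G^+$ are admissible. The derivative of $W$ under dilation of a pair $F$ is
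\[
V(F)=\int_{F_1}\operatorname{div}(xf_1)-\int_{\R^d\setminus F_0}\operatorname{div}(xf_0),
\]
and
\[
V(E^-)-V(E^+)=\int_{D_0}x\cdot\nabla f_0-\int_{D_1}x\cdot\nabla f_1\geq2KM.
\]
Adding the optimality inequalities for the two dilated pairs gives
\begin{equation}\label{eq:dilate}
\gamma^+_t-\gamma^-_t\geq2KMt-o(t).
\end{equation}

For an opposite bound, let $\pi(y)$ be a Borel choice of nearest point to $y$ in $E_1^+$, and set $\Psi(y)=(y+t\pi(y))/(1+t)$. Since $(\pi(y)-\pi(y'))\cdot(y-y')\geq0$, the map $\Psi$ is injective and its inverse is $(1+t)$-Lipschitz. The set $E_0^-\setminus G_0^+$ has $\mu_0$-measure $M+\gamma_t^+$. The map $\Psi$ moves its points by less than $tr$, and brings them to distance less than $r$ from $E_1^+$. So it sends this set into $G_0^-\setminus E_0^+$, which has measure $M+\gamma_t^-$. Therefore
\[
M+\gamma_t^+\leq(1+t)^de^{Ltr}(M+\gamma_t^-).
\]
This gives $\gamma_t^+-\gamma_t^-\leq(d+rL)Mt+o(t)$, contradicting \eqref{eq:dilate}.
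\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sing}(iii)]
We choose a small $\delta$ and then large constants $Z$, $\Theta$ and $R$, in this order. Let $o=Re_d$. Let $z(x)=|x|-R$, smoothed near the origin so that it remains $1$-Lipschitz.

\textbf{Step 1: [Define the densities]} Choose a smooth compactly supported function $\psi_1\geq0$ such that:
\begin{itemize}
\item $\psi_1=1$ on $B(a_\pm,\delta)$;
\item $\psi_1=0$ on $\{z\geq-1/4\}$ and on $B(b_\pm,2+\delta)$;
\item $x\cdot\nabla\psi_1\leq0$ on $\{|z|\leq Z\}$.
\end{itemize}
One may take a cutoff in $z$ times a cutoff in $Rx/|x|$, supported in two thin radial columns that run inward from $a_\pm$. As $R\to\infty$ these columns become vertical, so for small $\delta$ and large $R$ they avoid $B(b_\pm,2+\delta)$. The gradient of $\psi_1$ is bounded independently of $R$. Define $\psi_0$ in the same way, with columns that run outward from $b_\pm$. It vanishes on $\{z\leq1/4\}$ and on $B(a_\pm,2+\delta)$, and $x\cdot\nabla\psi_0\geq0$ on $\{|z|\leq Z\}$.

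Let $\chi$ be smooth and $3$-Lipschitz, equal to $0$ for $z\leq Z$ and to $3z$ plus a constant for large $z$. Up to a common normalizing factor, set
\[
f_0=\exp(z+\Theta\psi_0-\chi),\qquad f_1=\exp(-z+\Theta\psi_1-\chi).
\]
Assumption \ref{ass} holds. The Bayes boundary is the sphere $\{z=0\}$ and is non-degenerate, so small budgets are regular.

\textbf{Step 2: [Force a singularity]} Let $\e=1$. If $E_1$ misses $B(a_+,\delta)$, add the closure of this ball to $E_1$ and remove $B(a_+,2+\delta)$ from $E_0$. Before normalization the gain is at least $ce^\Theta$ and the loss is at most $C$, with $c,C$ independent of $\Theta$ and $R$. For large $\Theta$ this contradicts optimality. The same applies to the other three balls. By Lemma \ref{lem:four}, every optimal pair is singular.

\textbf{Step 3: [Verify uniqueness]} Let $\e\leq1$. If $z(x)\geq2$ and $|y-x|\leq2$, then $\log f_0(x)-\log f_1(y)\geq2z(x)-8$. The symmetric inequality holds for $z(x)\leq-2$. For $Z$ large in terms of $d$, Lemma \ref{lem:basic}(ii) shows that every optimal pair has $\{z\geq Z\}\subseteq E_0$ and $\{z\leq-Z\}\subseteq E_1$. So $D_0$ and $D_1$ lie in $\{|z|\leq Z\}$. The bounds in Lemma \ref{lem:unique} therefore hold with $K=R-Z$ and with $L$ independent of $R$. For large $R$ the optimal pair is unique.

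All these arguments survive a perturbation of $\log f_0$ and $\log f_1$ that is uniformly small in $C^1$. By Whitney's approximation theorem, the densities can be taken analytic.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For planar analytic data satisfying Assumption \ref{ass}, the path of optimal robust classifiers is a piecewise analytic geometric flow, including at budgets where the minimizers are singular. In higher dimension we have shown this only at regular budgets. Several questions remain.
\begin{enumerate}
\item For $d\geq3$, can topological changes accumulate at a singular budget? Theorem \ref{thm:sing}(iii) shows that such budgets must be considered even when minimizers are unique.
\item Assumption \ref{ass} excludes unbounded decision boundaries, such as those of many Gaussian mixtures with a common covariance. A local version of Lemma \ref{lem:thin} would be a first step toward treating them.
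\item Our proof gives no explicit bound on the number of exceptional budgets. Such a bound, in terms of the number of mixture components, would be useful for path-following algorithms.
\item We used the Euclidean norm in an essential way, starting with \eqref{eq:lip}. We do not know whether the path is piecewise analytic for $\ell^\infty$ attacks.
\end{enumerate}

\appendix

\section{Small budgets}\label{app:small}

\begin{proof}[Proof of Proposition \ref{prop:small}]
The Bayes boundary $\Sigma_0$ is a compact smooth hypersurface. If it is empty, then $f_0>f_1$ everywhere and the only optimal pair is $(\R^d,\emptyset)$. Assume that it is not empty.

\textbf{Step 1: [Solve the necessary condition]} In normal coordinates $(y,u)$ about $\Sigma_0$ we have $f_0-f_1=u\,k(y,u)$ with $k>0$. For the graph of $u=\e v$, equation \eqref{eq:nec} divided by $\e$ takes the form
\[
k(y,\e v)\,v+H(y,\e v,\e\nabla v,\e\nabla^2v,\e)=0,
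\]
where $H$ is smooth and $H(y,0,0,X,0)=H_0(y)-(f_0+f_1)(y)\tr X$. We use H\"older norms in which lengths on $\Sigma_0$ are measured in units of $\sqrt\e$. By the maximum principle and Schauder estimates, the operator
\[
L_\e=-\e(f_0+f_1)\Delta+k(\cdot,0):C^{2,1/2}\to C^{0,1/2}
\]
has a uniformly bounded inverse. The equation reads $L_\e v=-H_0+N_\e(v)$, where $N_\e$ and its derivative are $O(\sqrt\e)$ on bounded sets. The contraction principle gives a uniformly bounded solution with invertible linearization. For analytic densities it depends analytically on $\e>0$, by the implicit function theorem. The graphs $\Sigma_\e$ have bounded curvature and converge to $\Sigma_0$ in $C^1$. They therefore have embedded normal tubes of a fixed half-width $\delta$.

\textbf{Step 2: [Optimize on each normal line]} Let $E$ be the pair of robust regions determined by $\Sigma_\e$. Outside the $\delta$-tube it assigns each point to the class of strictly larger density. It thus suffices to show that $E$ is the unique maximizer on each normal segment $[-\delta,\delta]$, with weights $g_i(t)=f_i(x+t\nu)\prod_j(1+t\kappa_j)$.

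For $\delta$ small and then $\e$ small, we have $g_0'(t)-g_1'(t')\geq c>0$ for all $t,t'\in[-\delta,\delta]$. All values of $g_0$ and $g_1$ lie in an interval $[\underline g,\frac32\underline g]$, and $g_0(\e)=g_1(-\e)$. We measure losses relative to $\int\max(g_0,g_1)$. The pair $([\e,\delta],[-\delta,-\e])$ loses at most $3\e\underline g+O(\e^2)$.

Let $T_0,T_1\subseteq[-\delta,\delta]$ be closed sets at distance at least $2\e$. If the labels alternate at least twice, the loss is at least $4\e\underline g$. If one set is empty, or if $T_0$ lies to the left of $T_1$, the loss is at least $c'\delta^2$. In the remaining case $T_1\subseteq[-\delta,s-\e]$ and $T_0\subseteq[s+\e,\delta]$ for some $s$. The value of this pair of intervals has derivative $g_1(s-\e)-g_0(s+\e)$ in $s$. This derivative is strictly decreasing and vanishes at $s=0$, which proves the claim.
\end{proof}

\section{Properties of subanalytic sets}\label{app:tame}

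A set is \emph{globally subanalytic}, or definable, if it is described by a first order formula over $\R$ built from polynomials and from restrictions to compact boxes of functions analytic near those boxes. A function is definable if its graph is. Closures, boundaries, distance functions and sets of maximizers of definable families are thus definable. We use the following facts from \cite{vdD86,vdD,vdDM}.
\begin{itemize}
\item A definable subset of $\R$ is a finite union of points and intervals.
\item A definable function of one variable is analytic outside a finite set.
\item (Definable choice.) A definable family of nonempty sets has a definable selection.
\item (Hardt's theorem.) Given finitely many definable families of subsets of $\R^d$ indexed by an interval, the interval splits into finitely many points and intervals over each of which the families are simultaneously topologically trivial.
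\item If all vertical sections of a definable subset of $\R^2$ are finite, then it has dimension at most one, and only finitely many of its horizontal sections are infinite.
\end{itemize}

\end{document}
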